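\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for Lightweight Federated Learning over Wireless Edge Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Federated learning (FL) at the wireless edge works with pruned models, quantized gradients and lost packets. For the lightweight FL (LTFL) framework, Hou \emph{et al.} bounded the convergence gap caused by these three errors. Their proof estimates each error after aggregation and then absorbs a gradient-dependent term into the descent inequality. This paper gives a shorter, self-contained proof. The hypotheses already force the gradients to be uniformly bounded along the trajectory, so there is nothing to absorb. Clearing the denominator of the aggregation rule then controls all three errors by one deterministic inequality. The argument gives the full theorem with smaller constants, and it extends the admissible range of the gradient growth constant from $[0,1/12)$ to $[0,1)$.
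\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
In federated learning (FL), devices train a common model by sending gradients to a server. At the wireless edge, both computation and bandwidth are scarce. In the lightweight FL (LTFL) framework of Hou \emph{et al.} \cite{hou}, each device therefore prunes the model and quantizes its gradient, and the server averages the packets that reach it. The main result of \cite{hou}, its Theorem~1, bounds the resulting convergence gap. That bound is the objective which the control algorithm of \cite{hou} minimizes.

Three features of the problem account for most of the original proof.
\begin{itemize}
\item \emph{Several sources of error}. The error is split into three parts by means of two intermediate aggregates, and each part is estimated on its own.
\item \emph{A random denominator}. The server normalizes by the amount of data behind the received packets. This quantity has to be handled in each of the three estimates.
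\item \emph{Dependence on the gradient}. The transmission estimate contains the squared gradient norm that is to be bounded. This term has to be absorbed into the descent inequality.
\end{itemize}
We show that the theorem can be proved without any of these three computations.

\subsection{Related Works}
One line of work studies descent along the average of a subset of the gradients. Friedlander and Schmidt \cite[Sec.~3.1]{fs} wrote the error of such an average as a reweighting term plus a missing term, and bounded both under a gradient growth condition. Chen \emph{et al.} \cite{chen} used an estimate of this kind for FL with packet errors and a strongly convex loss. Ren \emph{et al.} \cite{ren} treated non-convex losses and pruning, with one intermediate aggregate and an absorption step. Hou \emph{et al.} \cite{hou} also included quantization. We know of no other proof of their theorem.

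Other works analyze inexact updates in general. Ajalloeian and Stich \cite{as} proved convergence rates for biased gradient oracles. They assume a bound on the bias, which is the part that needs proof here. Wang and Xu \cite[Sec.~4]{wx} observed that averaging over the active devices amounts to giving each inactive device that average as a substitute. They bounded the substitution error by assuming that the local updates are pairwise close. Our identity (\ref{eq:identity}) is their observation, applied to the compressed gradients.

The remaining tools are standard, and we prove them where they are used. They are the descent inequality for an inexact gradient \cite[Eq.~(2.3)]{fs}, the variance bound for stochastic rounding \cite{suresh}, and the error bound for discarding the smallest coordinates \cite{stich}.

\begin{table}[t]
\centering
\caption{Scope and proof steps of the closest analyses.}\label{tab}
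\begin{tabular}{lccccc}
\toprule
 & \cite{fs} & \cite{chen} & \cite{ren} & \cite{hou} & This paper\\
\midrule
Missing gradients & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark\\
Model pruning & & & \checkmark & \checkmark & \checkmark\\
Gradient quantization & & & & \checkmark & \checkmark\\
\midrule
Uses intermediate aggregates & no & no & yes & yes & no\\
Error estimate depends on the current gradient & yes & yes & yes & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Motivations and Contributions}
The growth condition bounds each squared sample gradient by $\upsilon_1+\upsilon_2\|\nabla F\|^2$, where $F$ is the global loss. In \cite{fs} it is imposed with $\upsilon_2\ge1$, which permits unbounded gradients. The theorem of \cite{hou} instead needs $\upsilon_2<1/12$. Since $\nabla F$ is an average of the sample gradients, the condition then bounds all of them by a constant. Our proof starts from this elementary fact. TABLE~\ref{tab} compares it with the earlier arguments.

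The contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~1]{hou} from a single deterministic estimate of the aggregation error. The proof has no intermediate aggregate, no estimate of a random quotient and no absorption step, and it relies on no cited result.
\item The same proof gives a stronger bound. It holds for all $\upsilon_2<1$, removes the common factor $(1-12\upsilon_2)^{-1}$, and replaces the constants $3$, $3$, $12$ by $2$, $2$, $8/(1-\upsilon_2)$.
\end{itemize}

Section~\ref{sec:model} describes the model, Section~\ref{sec:analysis} gives the assumptions and results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proof} proves the theorem. Appendix~\ref{app:example}, which the proof does not use, shows that a hypothesis used tacitly in \cite{hou} cannot be dropped.

\section{System Model}\label{sec:model}
We use the model of \cite{hou}. A server and devices $u=1,\dots,U$ train a parameter vector $w\in\mathbb{R}^V$, whose value at iteration $n$ is $w^n$. The pruning ratios $\rho_u^n$, quantization levels $\delta_u^n\in\mathbb{Z}^+$ and transmission powers $p_u^n$ are given. All norms are Euclidean.

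\subsection{Transmission Model}
Each device sends one packet per iteration. Let $R^n$ be the random set of devices whose packets arrive. The power $p_u^n$ determines the packet error rate
\begin{equation}\label{eq:q}
q_u^n=\Pr\{u\notin R^n\}.
\end{equation}
We need no other property of the channel.

\subsection{Federated Learning Model}
Device $u$ holds $N_u\ge1$ samples $(x_{u,i},y_{u,i})$. Put $N=\sum_uN_u$ and $a_u=N_u/N$, so that $\sum_ua_u=1$. For a differentiable sample loss $f$, the local and global losses are
\begin{equation}
F_u(w)=\frac1{N_u}\sum_{i=1}^{N_u}f(w;x_{u,i},y_{u,i}),\qquad F(w)=\sum_{u=1}^Ua_uF_u(w).
\end{equation}
As in \cite{hou}, $w^*$ denotes a minimizer of $F$.

\subsection{Model Pruning}
Device $u$ obtains $\hat w_u^n$ from $w^n$ by setting to zero the $\rho_u^nV$ coordinates of smallest magnitude, where $\rho_u^nV$ is an integer. It then computes $\nabla F_u(\hat w_u^n)$.

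\subsection{Gradient Quantization}
The magnitude of the $v$-th coordinate of $\nabla F_u(\hat w_u^n)$ lies in a range $[\underline g_{u,v}^n,\bar g_{u,v}^n]$. This range carries a uniform grid, endpoints included, with spacing
\begin{equation}
\Delta_{u,v}^n=\frac{\bar g_{u,v}^n-\underline g_{u,v}^n}{2^{\delta_u^n}-1}.
\end{equation}
The device keeps the sign and rounds the magnitude at random to one of the two neighboring grid points, with the probabilities that preserve its mean. Grid points are left unchanged. Thus, given $w^n$ and the ranges, the transmitted vector $z_u^n$ has mean $\nabla F_u(\hat w_u^n)$. We write
\begin{equation}
S_u^n=\frac14\,\E\sum_{v=1}^V(\Delta_{u,v}^n)^2
=\E\,\frac{\sum_{v=1}^V(\bar g_{u,v}^n-\underline g_{u,v}^n)^2}{4(2^{\delta_u^n}-1)^2}.
\end{equation}
The expectation can be omitted when the ranges are treated as fixed numbers, as they are in \cite{hou}.

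With learning rate $\eta$, the server computes
\begin{equation}\label{eq:update}
\bar z^n=\frac{\sum_{u\in R^n}a_uz_u^n}{\sum_{u\in R^n}a_u},\qquad w^{n+1}=w^n-\eta\bar z^n .
\end{equation}
The case in which no packet arrives is left undefined in \cite{hou}. We then set $\bar z^n=0$, so that the server keeps its model.

\section{Convergence Analysis of LTFL}\label{sec:analysis}
\subsection{Basic Assumptions}
\begin{assumption}\label{as:smooth}
For some $L>0$, the gradient $\nabla F$ is $L$-Lipschitz, and for all $u$ and $n$,
\begin{equation}\label{eq:local}
\|\nabla F_u(\hat w_u^n)-\nabla F_u(w^n)\|\le L\|\hat w_u^n-w^n\|.
\end{equation}
Both conditions hold if every $\nabla F_u$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:moment}
For all $n$, we have $\E\|w^n\|^2\le D^2$.
\end{assumption}

\begin{assumption}\label{as:growth}
There are constants $\upsilon_1,\upsilon_2\ge0$ such that, for all $u$, $i$ and $n$,
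\begin{equation}\label{eq:growth}
\|\nabla f(w^n;x_{u,i},y_{u,i})\|^2\le\upsilon_1+\upsilon_2\|\nabla F(w^n)\|^2 .
\end{equation}
\end{assumption}

\begin{remark}
These are Assumptions 1, 3 and 4 of \cite{hou}, in the form in which they are used there. Its Assumption~2, on second derivatives, is not needed. The Lipschitz condition is displayed in \cite{hou} only for $F$, but step (g) of its Appendix~A invokes it in the form (\ref{eq:local}). This reading is necessary: Appendix~\ref{app:example} shows that the theorem is false if (\ref{eq:local}) is omitted.
\end{remark}

\subsection{Convergence Analysis}
Pruning and quantization enter the proof only through the error of a single transmitted vector.

\begin{lemma}\label{lem}
Under Assumptions \ref{as:smooth} and \ref{as:moment},
\begin{equation}
\E\|z_u^n-\nabla F_u(w^n)\|^2\le S_u^n+L^2D^2\rho_u^n .
\end{equation}
\end{lemma}
\begin{proof}
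Given $w^n$ and the ranges, the $v$-th coordinate of $z_u^n$ stays within $\Delta_{u,v}^n/2$ of a fixed point, so its variance is at most $(\Delta_{u,v}^n)^2/4$. A mean squared error is the variance plus the squared bias. Hence
\[
\E\|z_u^n-\nabla F_u(w^n)\|^2
\le S_u^n+\E\|\nabla F_u(\hat w_u^n)-\nabla F_u(w^n)\|^2
\le S_u^n+L^2\,\E\|\hat w_u^n-w^n\|^2 .
\]
Now $\|\hat w_u^n-w^n\|^2$ is the sum of the $\rho_u^nV$ smallest of the $V$ squared coordinates of $w^n$, so it is at most $\rho_u^n\|w^n\|^2$. Assumption~\ref{as:moment} gives the claim.
\end{proof}

Part (b) of the next theorem is \cite[Theorem~1]{hou}. The condition $\upsilon_2<1/12$ is implicit there, since the proof divides an inequality by $1-12\upsilon_2$.

\begin{theorem}\label{thm}
Let Assumptions \ref{as:smooth} to \ref{as:growth} hold, let $\eta=1/L$, and let $\Omega\ge0$ be an integer.

(a) If $\upsilon_2<1$, then
\begin{equation}\label{eq:strong}
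\frac1{\Omega+1}\sum_{n=0}^{\Omega}\E\|\nabla F(w^n)\|^2
\le\frac{2L\,\E\{F(w^0)-F(w^*)\}}{\Omega+1}+\frac1{\Omega+1}\sum_{n=0}^{\Omega}\Lambda^n,
\end{equation}
where
\[
\Lambda^n=2\sum_{u=1}^US_u^n+2L^2D^2\sum_{u=1}^U\rho_u^n+\frac{8\upsilon_1}{(1-\upsilon_2)N}\sum_{u=1}^UN_uq_u^n .
\]

(b) In particular, if $\upsilon_2<1/12$, then
\begin{equation}\label{eq:original}
\frac1{\Omega+1}\sum_{n=0}^{\Omega}\E\|\nabla F(w^n)\|^2
\le\frac{2L\,\E\{F(w^0)-F(w^*)\}}{(1-12\upsilon_2)(\Omega+1)}+\frac1{\Omega+1}\sum_{n=0}^{\Omega}\Gamma^n,
\end{equation}
where
\[
\Gamma^n=\frac1{1-12\upsilon_2}\left(3\sum_{u=1}^US_u^n+3L^2D^2\sum_{u=1}^U\rho_u^n+\frac{12\upsilon_1}{N}\sum_{u=1}^UN_uq_u^n\right).
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}
The proof bounds every individual trajectory, in (\ref{eq:path}), and takes expectations only at the end. The channel enters only through the marginal probabilities (\ref{eq:q}). Packet losses may therefore be correlated across devices and over time, and they may depend on the model and on the contents of the packets.
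\end{remark}

\section{Conclusion}\label{sec:conclusion}
The convergence theorem for LTFL follows from the classical descent inequality and one estimate of the aggregation error. That error is at most the largest error of a single device, plus twice the gradient bound times the fraction of data lost. The threshold $1/12$ and the factor $(1-12\upsilon_2)^{-1}$ come from the absorption step of the original proof, and they disappear with it.

\appendices
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}
\section{Proof of Theorem \ref{thm}}\label{app:proof}
\begin{proof}
Put
\[
g_u^n=\nabla F_u(w^n),\qquad
\varepsilon^n=\max_u\|z_u^n-g_u^n\|,\qquad
m^n=\sum_{u\notin R^n}a_u,\qquad
G=\sqrt{\frac{\upsilon_1}{1-\upsilon_2}} .
\]
In the first two steps we fix an iteration and drop the index $n$.

\emph{The gradients are bounded.} Let $M=\max_u\|g_u\|$. Each $g_u$ is an average of sample gradients, and $\nabla F(w)$ is an average of the $g_u$. Hence (\ref{eq:growth}) gives $M^2\le\upsilon_1+\upsilon_2M^2$, that is, $M\le G$. It follows that $\|z_u\|\le G+\varepsilon$ for every $u$, and so $\|\bar z\|\le G+\varepsilon$.

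\emph{The aggregation error.} Clearing the denominator in (\ref{eq:update}) gives $\sum_{u\in R}a_u\bar z=\sum_{u\in R}a_uz_u$, which also holds when $R$ is empty. Therefore
\begin{equation}\label{eq:identity}
\bar z-\nabla F(w)=\sum_{u=1}^Ua_u(\bar z-g_u)=\sum_{u\in R}a_u(z_u-g_u)+\sum_{u\notin R}a_u(\bar z-g_u),
\end{equation}
and the triangle inequality yields
\begin{equation}\label{eq:key}
\|\bar z-\nabla F(w)\|\le(1-m)\varepsilon+m(2G+\varepsilon)=\varepsilon+2Gm .
\end{equation}

\emph{Descent.} Integrating the $L$-Lipschitz gradient along a segment gives $F(w+d)\le F(w)+\langle\nabla F(w),d\rangle+\frac L2\|d\|^2$. For $w=w^n$ and $d=-\bar z^n/L$, this reads
\[
\|\nabla F(w^n)\|^2\le2L\{F(w^n)-F(w^{n+1})\}+\|\bar z^n-\nabla F(w^n)\|^2 .
\]
Summing over $n$, and using (\ref{eq:key}) and $F(w^{\Omega+1})\ge F(w^*)$, we obtain
\begin{equation}\label{eq:path}
\sum_{n=0}^{\Omega}\|\nabla F(w^n)\|^2\le2L\{F(w^0)-F(w^*)\}+\sum_{n=0}^{\Omega}(\varepsilon^n+2Gm^n)^2 .
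\end{equation}

\emph{Expectation.} We use $(s+t)^2\le2s^2+2t^2$ and $0\le m^n\le1$, and bound the maximum in $(\varepsilon^n)^2$ by a sum. Lemma~\ref{lem} and $\E m^n=\sum_ua_uq_u^n$ then give
\[
\E(\varepsilon^n+2Gm^n)^2\le2\sum_{u=1}^U\E\|z_u^n-g_u^n\|^2+8G^2\,\E m^n\le\Lambda^n .
\]
Taking expectations in (\ref{eq:path}) and dividing by $\Omega+1$ proves (a). If $\upsilon_2<1/12$, then $1\le(1-\upsilon_2)^{-1}\le(1-12\upsilon_2)^{-1}$. Each term on the right of (\ref{eq:strong}) is thus at most the corresponding term of (\ref{eq:original}), which proves (b).
\end{proof}

\section{Necessity of Local Smoothness}\label{app:example}
We give an instance in which every hypothesis except (\ref{eq:local}) holds and (\ref{eq:original}) fails. Take $U=V=2$ and $N_1=N_2=1$, and write $w=(s,t)$. Let $\varphi(s)=9\sin((s-1)/3)$. Choose a smooth, compactly supported function $h$ with $h'(1)=\varphi'(1)$ and $h'(0)=-\varphi'(0)$, and set
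\[
F_1(w)=\varphi(s)-h(s),\qquad F_2(w)=\varphi(s)+h(s).
\]
Then $F(w)=\varphi(s)$ is infinitely differentiable, has minimum $-9$, and has an $L$-Lipschitz gradient with $L=1$. Both local gradients are bounded on $\mathbb{R}^2$, so Assumption~\ref{as:growth} holds with $\upsilon_2=0$ and some finite $\upsilon_1$.

Start at $w^0=(1,2)$. For all $n$, take $\rho_1^n=0$, $\rho_2^n=1/2$, $\delta_u^n=2$, $q_u^n=q$, and all quantization ranges equal to $[0,1]$. Device~1 evaluates its gradient at $(1,2)$ and device~2 at $(0,2)$. Both gradients vanish by the choice of $h$, and zero is a grid point. Hence $w^n=w^0$ for all $n$, whichever packets arrive, and Assumption~\ref{as:moment} holds with $D^2=5$.

The left side of (\ref{eq:original}) equals $\varphi'(1)^2=9$. The right side equals
\[
\frac{18}{\Omega+1}+\frac13+\frac{15}2+12\upsilon_1q,
\]
which is less than $9$ when $\Omega$ is large and $q>0$ is small.

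\end{document}
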